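# CLS-Completeness of Belief Propagation at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that computing an approximate fixed point of loopy belief propagation (BP) is complete for CLS = PPAD ∩ PLS. This holds at accuracy $1/n$ on pairwise Markov random fields with $n$ nodes, at most three states per node and maximum degree three. BP fixed points therefore have no fully polynomial-time approximation scheme unless every problem in CLS can be solved in polynomial time. The proof constructs a polynomial whose variables act on exponentially different scales. Its stationary points either solve a local search problem or are saddles that solve a min-max problem. The same construction shows that approximate Nash equilibria of weighted potential games are CLS-complete at inverse-polynomial accuracy.

## 1 Introduction

Belief propagation is a standard method for approximate marginal inference in Markov random fields (MRFs). Its fixed points exist whenever the potentials are positive, and they correspond to the stationary points of the Bethe free energy (Yedidia et al., 2005). On graphs with cycles, the BP iteration need not converge. We study the cost of finding a fixed point by any algorithm.

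Convergent alternatives to BP descend the free energy directly (Welling and Teh, 2001; Yuille, 2002). Shin (2014) asked whether a fixed point with multiplicative error $\epsilon$ can be found in time polynomial in $1/\epsilon$ and the number of message coordinates. Extending Chandrasekaran et al. (2011), he gave an algorithm for binary models that takes $(|\psi|+2)^{O(\Delta)}n^2\epsilon^{-4}\log^3(n/\epsilon)$ iterations, and sketched an extension to more states. Here $\Delta$ is the maximum degree and $|\psi|$ bounds the potentials and their reciprocals. Even at degree three, this bound is exponential in the bit length of the potentials.

A lower bound faces three difficulties. First, the hardness results for stationary points of smooth functions require exponentially small error (Babichenko and Rubinstein, 2021; Fearnley et al., 2022, 2024). After normalization, gradient descent solves those problems in polynomial time at inverse-polynomial error. Second, reductions from discrete local search control local optima, whereas a BP fixed point may be a saddle. Third, error is allowed in every BP equation, so no part of a reduction can compute with high precision.

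**Contributions.** We answer Shin's question in the negative for general models, assuming CLS ≠ FP, and identify the exact complexity of the problem (Thm. 4.1).

The main step is a CLS-hardness theorem for stationary points at inverse-polynomial accuracy, when each partial derivative is measured on the scale of its own variable (Thm. 3.2). We arrange that every unwanted stationary point has many unstable directions, and place a PPAD-hard min-max problem in those directions.

We then transfer the result to weighted potential games (Thm. 3.3), and show that BP on three-state variables simulates these games despite the errors in its equations.

## 2 Background

**Markov Random Fields:** A pairwise MRF is a simple graph on $n$ nodes with node potentials $\psi_i(x_i)$ and edge potentials $\psi_{ij}(x_i,x_j)$. All entries are positive rationals written in binary. BP maps positive messages $m$ to

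$$m^+_{i\to j}(x_j)=\sum_{x_i}\psi_{ij}(x_i,x_j)\,\psi_i(x_i)\prod_{k\in\mathcal N(i)\setminus j}m_{k\to i}(x_i).$$

**Approximate Fixed Points:** Messages matter only up to scale, so we compare them in Hilbert's distance,

$$d(u,v)=\max_x\log\frac{u(x)}{v(x)}-\min_x\log\frac{u(x)}{v(x)}.$$

This distance is subadditive under entrywise products, and positive matrices do not increase it. We call $m$ an *$\epsilon$-fixed point* if $d(m_{i\to j},m^+_{i\to j})\le\epsilon$ on every directed edge. For normalized messages, this is Shin's condition $(1-\epsilon)m^+\le m\le(1+\epsilon)m^+$ up to a constant factor in $\epsilon$.

**Total Search Problems:** We say that $x\in[0,1]$ is *$\tau$-stable under a force* $g\in\mathbb R$ if

$$x<1\ \Rightarrow\ g\le\tau,\qquad x>0\ \Rightarrow\ g\ge-\tau.$$

We use two complete problems.

- LOCALOPT: given circuits $S:\{0,1\}^\ell\to\{0,1\}^\ell$ and $V:\{0,1\}^\ell\to\{0,\dots,2^H-1\}$, find $\sigma$ with $V(S(\sigma))\le V(\sigma)$. This is PLS-complete (see Daskalakis and Papadimitriou, 2011).
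- POLYMATRIX: given an affine map $F(p)=Ap+c$ with $|A_{qr}|\le1$ and $\|F\|_\infty\le1$ on $[0,1]^d$, find $p$ such that each $p_q$ is $\gamma$-stable under $F_q(p)$. This asks for a well-supported equilibrium of a two-action polymatrix game. It is PPAD-complete for some constant $\gamma\in(0,1)$ (Rubinstein, 2018).

Given one instance of each, solving at least one of the two is complete for PPAD ∩ PLS (Daskalakis and Papadimitriou, 2011). This class equals CLS (Fearnley et al., 2022).

## 3 Optimizing over Many Scales

**Motivation:** A state with belief $w$ contributes on the order of $w$ to the Bethe free energy, up to polynomial factors. Its BP equation must nevertheless hold to relative accuracy $\epsilon$, however small $w$ is. The following problem isolates this feature.

**Problem 3.1 (Weighted stationary point).** The input consists of:

- a polynomial $\Phi$ on $[0,1]^N$ of degree at most 25, listed by monomials with rational coefficients;
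- weights $w_i$ that are powers of two, written in binary;
- an accuracy $\alpha$, with $1/\alpha$ written in unary.

The absolute coefficients of the monomials containing $x_i$ sum to at most $w_i$. Find $x$ such that each $x_i$ is $\alpha w_i$-stable under $\partial_i\Phi(x)$.

With equal weights, projected gradient ascent solves this problem in polynomial time.

**Theorem 3.2 (Hardness at inverse-polynomial accuracy).** *Problem 3.1 is CLS-complete.*

The proof is in App. B. It builds a binary counter whose registers store certificates that $V$ reaches a given value. A circuit of light variables computes a certificate for the next value. This certificate must then be written into a register that is exponentially heavier, so we pass it through a chain of *latches* of increasing weight.

A latch is a vector that is pulled weakly toward its input and strongly toward any nearby certificate. It can fail, because the pull of the input can balance the pull of a different certificate. Such a balance is unstable. At a stationary point, its position therefore satisfies the optimality conditions of a *minimizer*, although every variable maximizes $\Phi$.

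We run many latches in parallel and accept the output of any that succeeds. If all of them fail, we have many minimizing variables. We couple these through a small multiple of a hard min-max objective, so that a joint failure solves POLYMATRIX. If no joint failure occurs, the counter can be stationary only at a solution of LOCALOPT.

**Application to Weighted Potential Games:** Suppose $\Phi$ is multilinear. Let player $i$ choose a bit and receive $1/w_i$ times the sum of the monomials containing that bit. This is a weighted potential game with payoffs in $[-1,1]$. The solutions of Problem 3.1 are its $\alpha$-well-supported Nash equilibria.

**Theorem 3.3 (Weighted potential games).** *Problem 3.1 remains CLS-complete for multilinear $\Phi$.*

The proof, in App. C, replaces each variable by a population of players.

## 4 Reduction to Belief Propagation

**Theorem 4.1 (Complexity of BP fixed points).** *Computing an $\epsilon$-fixed point of a pairwise MRF is in CLS, even with $\epsilon$ written in binary. It is CLS-hard for $\epsilon=1/n$ on $n$-node models with at most three states per node, maximum degree three, and potentials in $\{1,\dots,2^n\}$.*

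Hardness is proved in App. D and membership in App. E. The reduction has two components.

**Fixing the Scales:** Player $i$ becomes a variable with states $\{\bot,0,1\}$. A chain of halving constraints forces the total belief of the states $0$ and $1$ to be close to $w_i$. Each link adds relative error $O(\epsilon)$, so an exponentially small weight is set to inverse-polynomial relative accuracy.

**Simulating the Payoffs:** Each term of $\Phi$ becomes many factors that send weak messages. Let $x_i$ be the belief of state $1$ conditioned on not being $\bot$. For a small parameter $\eta$, the BP equations give

$$\eta\,\mathrm{logit}(x_i)\approx\partial_i\Phi(x)/w_i.$$

Rounding $x$ then solves the game.

**Related Work on Fixed Points and Local Search**

For attractive binary models, Weller and Jebara (2014) approximate the Bethe partition function in polynomial time, and Koehler (2019) proves fast convergence of BP under fields of one sign. Skopalik and Vöcking (2008) prove PLS-hardness of approximate *pure* equilibria in congestion games. Our setting also admits mixed solutions, which places it in PPAD.

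Several of our components have precedents. Evaluating a circuit with decreasing weights is due to Krentel (1990). Our counter resembles the pebbling constructions of Bitansky et al. (2015) and Hubáček and Yogev (2017). Průša and Werner (2015) encode linear equations, including repeated halving, in the local polytope with three labels. The min-max gadget is that of Bernasconi and Castiglioni (2026), who build on Daskalakis et al. (2021). We include a proof of the polynomial version that we need.

## 5 Discussion

Finding a BP fixed point to accuracy $1/n$ is as hard as finding one to exponential accuracy. The result concerns the multiplicative error in Shin's question, and the hard models contain exponentially small beliefs. Large potentials are also needed: at bounded degree, the iteration in App. E is polynomial in their ratio and in $1/\epsilon$. We make no claim about additive error, constant $\epsilon$, or models with only two states.

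The use of parallel latches is not specific to BP. It may help in other reductions from local search that are obstructed by saddle points.

## A Preliminaries

### A.1 Summary of the Appendices

Section A.2 gives the min-max problem used in Section B to prove Thm. 3.2. Section C proves Thm. 3.3. Sections D and E prove the two halves of Thm. 4.1. Auxiliary notation is local to each section.

### A.2 Min-Max Lemma

The following argument is due to Bernasconi and Castiglioni (2026). We implement its threshold functions with extra variables so that the objective is a polynomial.

**Lemma A.1 (Hard min-max polynomial).** *From a POLYMATRIX instance of dimension $d$, one can construct in polynomial time a cubic polynomial $f(\xi,y)$ and a number $\epsilon_0\ge1/\mathrm{poly}(d)$ as follows. The polynomial has $\mathrm{poly}(d)$ variables, coefficients of magnitude $\mathrm{poly}(d)$, and degree at most two in $y$.*

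*Call a point of the unit cube a* min-max point *if each $\xi_l$ is $\epsilon_0$-stable under $\partial_{\xi_l}f$ and each $y_a$ is $\epsilon_0$-stable under $-\partial_{y_a}f$. Every min-max point yields a solution of the instance in polynomial time.*

*Proof.* Let $1/\delta=\lceil108d^3/\gamma^2\rceil$, and let $B=Cd^6$ for a large integer constant $C$. Put $I=4B/\delta$ and $\epsilon_0=\delta/(I+1)$.

The vector $\xi$ consists of $a,p\in[0,1]^d$ and $x^{qi}\in[0,1]^d$, for $1\le q\le d$ and $0\le i\le I$. The vector $y$ consists of matching blocks $y^{qi}$. Write $e^{qi}=x^{qi}-y^{qi}$ and $c_{qi}=4Bp_q-i\delta$, and set

$$f=\sum_q\Big[Ba_qF_q(p)-8dBp_q+\sum_i\Big(a_q\langle F(x^{qi}),e^{qi}\rangle+c_{qi}\|e^{qi}\|_2^2\Big)\Big].$$

Fix a min-max point. Dropping the indices $q,i$, the forces on one block are

$$\nabla_xf=aF(x)+aA^\top e+2ce,\qquad-\nabla_yf=aF(x)+2ce.$$

If $e_j>0$, then $x_j>0$ and $y_j<1$, so the two stability conditions bound $2ce_j$ from both sides. The case $e_j<0$ is symmetric. Thus

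$$2|c_{qi}|\,\|e^{qi}\|_\infty\le a_q(d+1)+\epsilon_0.\tag{1}$$

The numbers $c_{qi}$ are spaced by $\delta$, so a harmonic sum gives

$$|\partial_{a_q}f-BF_q(p)|\le\sum_i\|e^{qi}\|_1=O(d^2\delta^{-1}\log I)<B\gamma-1$$

for large $C$. Hence $F_q(p)>\gamma$ implies $a_q=1$, and $F_q(p)<-\gamma$ implies $a_q=0$.

Let $E_q=\sum_i\|e^{qi}\|_2^2$. Then $|\partial_{p_q}f-4B(E_q-2d)|\le Bd$. Hence $E_q\ge3d$ implies $p_q=1$, and $E_q\le3d/2$ implies $p_q=0$.

**Case i: $a_q=0$.** At most one $i$ has $|c_{qi}|<\delta/2$. By (1), all others have $\|e^{qi}\|_\infty\le1/(I+1)$. So $E_q\le3d/2$ and $p_q=0$.

**Case ii: $a_q=1$.** At least $1/\delta$ indices have $|c_{qi}|\le1$. If one of them has $\|e^{qi}\|_\infty\le\gamma/(6d)$, the force on $x^{qi}$ is within $\gamma/2$ of $F(x^{qi})$ in every coordinate. Then $x^{qi}$ solves the instance. Otherwise $E_q\ge\gamma^2/(36d^2\delta)\ge3d$ and $p_q=1$.

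Therefore $p$ or one of the $x^{qi}$ is a solution. ∎

## B Hardness of Weighted Stationary Points

Fix an instance of LOCALOPT and an instance of POLYMATRIX. Let $f$ be the polynomial of Lemma A.1, with $y=(y_1,\dots,y_K)$.

The construction has one parameter $P$, a power of two. The notation $O^*(\cdot)$ hides a factor that is polynomial in the size of the two instances and independent of $P$. We take $P$ to be a sufficiently large polynomial in that size. Every quantity $O^*(1/P)$ below is then smaller than any prescribed inverse polynomial.

### B.1 Certificates

Take a circuit of fan-in two that tests whether $V(\sigma)\ge t$, where $t$ has $H$ bits. A *certificate for $t$* is a Boolean vector $z$ listing $\sigma$ and all gate values in an accepting run. This condition is a 3-CNF formula in the bits of $(t,z)$.

Let $v(t,z)$ be the sum, over its clauses, of the product of the negated literals, with negation written as $1-z_i$. Define

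$$\rho(t,z)=\sum_i\phi(z_i)+v(t,z)^4,\qquad\phi(u)=g+g^2+2g^3,\quad g=u(1-u).$$

**Lemma B.1 (Distance to a certificate).** *Let $t$ be Boolean and let $z$ lie in the unit cube. Then $\rho(t,z)\ge0$, with equality exactly at certificates for $t$.*

*If $\rho(t,z)\le3/P$, the nearest Boolean vector $\bar z$ is a certificate for $t$. Moreover, the derivative of $\rho$ along each coordinate, directed away from $\bar z$, is $1+O^*(P^{-3})$.*

*Proof.* The first claim follows from the definition. If $\bar z$ violates a clause, then $v(t,z)\ge1/8$, which contradicts $\rho\le3/P$.

Since $\phi(z_i)\ge|z_i-\bar z_i|/2$, we have $\|z-\bar z\|_1\le6/P$. Thus $v(t,z)=O^*(1/P)$, and $v^4$ has derivatives $O^*(P^{-3})$. Finally, $\phi(1-u)=\phi(u)=u-5u^4+6u^5-2u^6$. ∎

### B.2 A Stage of Parallel Latches

A *stage* has a scale $\omega$, a target $t$ and an input $u$. The target and input are vectors of polynomials in variables outside the stage.

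The stage's own variables are a copy of $\xi$ and $K$ latches. Latch $a$ consists of a vector $z^a$, a strong switch $s_a$, a weak switch $r_a$ and a selector $\chi_a$. Abbreviate

$$y_a=P\rho(t,z^a)-1.$$

The stage contributes $\omega\Psi$ to $\Phi$, where

$$\begin{aligned}\Psi={}&-P^5\sum_as_ay_a+P^4\sum_a\chi_a\Big(s_a-\sum_{b<a}s_b-\frac12\Big)\\&+\sum_a\langle2u-\mathbf 1,z^a\rangle+P^{-1}\sum_ar_a(1-y_a)+P^{-3}f(\xi,y).\end{aligned}$$

Its outputs are the *flag* $o=\sum_a\chi_a$ and the *word* $\zeta=\sum_a\chi_az^a$. The assembly in Section B.3 will ensure the following.

**Property B.2 (Light readers).** The rest of $\Phi$ depends on the stage's variables only through $o$ and $\zeta$. The terms that do so have total absolute coefficient $O^*(\omega P^3)$.

The absolute coefficients of $\Psi$ sum to $O^*(P^6)$, so we may give every variable of the stage weight $\omega P^7$. We set $\alpha=P^{-11}$. In this subsection, the *force* on a variable means its partial derivative of $\Phi$ divided by $\omega$. At a solution of Problem 3.1, each variable is $P^{-4}$-stable under its force.

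The force on $s_a$ is $-P^5y_a+O^*(P^4)$, and the force on $r_a$ is $(1-y_a)/P$. For some $\beta=O^*(1/P)$, every solution therefore satisfies

$$\begin{aligned}s_a>0&\Rightarrow y_a\le\beta,&s_a<1&\Rightarrow y_a\ge-\beta,\\r_a>0&\Rightarrow y_a\le1+\beta,\qquad&r_a<1&\Rightarrow y_a\ge1-\beta.\end{aligned}\tag{2}$$

In particular, Lemma B.1 applies to $z^a$ whenever either switch is positive. Since $f$ has degree at most two in $y$, the last term of $\Psi$ exerts force $O^*(1/P)$ everywhere in the cube.

**Lemma B.3 (Soundness).** *At a solution where $t$ is Boolean, one of the following holds:*

1. *$o=1$ and $\zeta$ is a certificate for $t$.*
2. *Every $\chi_a$ is $0$ and every $s_a$ is at most $1/P$. In particular, $o=0$ and $\zeta=0$.*

*Proof.* Suppose $s_a>1/P$. By Lemma B.1, the first term of $\Psi$ pulls each coordinate of $z^a$ toward the certificate $\bar z^a$ with force at least $P^5/2$. All other forces on that coordinate total $O^*(P^3)$. Hence $z^a=\bar z^a$ and $y_a=-1$, and (2) gives $s_a=1$.

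Every $s_a$ thus lies in $[0,1/P]\cup\{1\}$. The quantity $s_a-\sum_{b<a}s_b-\frac12$ is at least $1/4$ if $a$ is the first index with $s_a=1$. It is at most $-1/4$ for every other index. This quantity enters the force on $\chi_a$ with coefficient $P^4$, and the remaining forces are $O^*(P^3)$. So $\chi$ is the indicator of that first index, or zero if there is none. ∎

**Lemma B.4 (A failure solves the min-max problem).** *Consider a solution where $t$ is Boolean, $u$ is a certificate for $t$, and $o=0$. Then a min-max point of $f$ can be computed from the solution in polynomial time.*

*Proof.* Fix a latch $a$. By Lemma B.3, $\chi_a=0$, so terms outside the stage exert no force on $z^a$. Also $s_a<1$, so $y_a\ge-\beta$ and $\rho(t,z^a)>0$. In particular, $z^a\ne u$.

Take any $i$ with $z^a_i\ne u_i$. The input pulls this coordinate toward $u_i$ with force $1$, and $f$ contributes only $O^*(1/P)$. Stability requires the switch terms to oppose the input. Hence one switch is positive, so $y_a\le1+\beta$ and Lemma B.1 applies. The switch terms pull toward $\bar z^a_i$, and therefore $\bar z^a_i\ne u_i$.

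Since $\bar z^a$ is a certificate and $\rho(t,z^a)>0$, some coordinate $z^a_i$ is fractional. The preceding paragraph applies to it, so the input pulls it away from $\bar z^a_i$. A fractional coordinate can move both ways, so its total force has magnitude at most $P^{-4}$:

$$1+\big(P^{-2}\partial_{y_a}f-r_a-P^6s_a\big)\big(1+O^*(P^{-3})\big)=O(P^{-4}).$$

Solving for the first bracket gives

$$\partial_{y_a}f(\xi,y)=P^8s_a-P^2(1-r_a)+O^*(1/P).\tag{3}$$

Define $\hat y_a=0$ if $s_a>0$, and $\hat y_a=1$ if $r_a<1$. These cases are exclusive by (2). If neither holds, let $\hat y_a$ be the projection of $y_a$ onto $[0,1]$. Since $y_a\in[-\beta,1+\beta]$, (2) gives $|\hat y_a-y_a|\le\beta$ in all cases. Replacing $y$ by $\hat y$ therefore changes $\nabla f$ by $O^*(1/P)$.

If $\hat y_a>0$, then $s_a=0$, and (3) gives $\partial_{y_a}f(\xi,\hat y)\le\epsilon_0$. If $\hat y_a<1$, then $r_a=1$, and (3) gives $\partial_{y_a}f(\xi,\hat y)\ge-\epsilon_0$. Thus $\hat y_a$ is $\epsilon_0$-stable under $-\partial_{y_a}f$.

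Finally, the force on $\xi_l$ is $P^{-3}\partial_{\xi_l}f(\xi,y)$. So $\xi_l$ is $O^*(1/P)$-stable under $\partial_{\xi_l}f(\xi,\hat y)$, and $(\xi,\hat y)$ is a min-max point. ∎

### B.3 Assembling the Counter

The counter has registers $k=0,\dots,H-1$, each with a flag $o_k$ and a word $\zeta_k$. Let $\mathcal C$ be a Boolean circuit that reads these and does the following:

1. It computes $t=\sum_k2^ko_k$.
2. It reads $\sigma$ from the word of the lowest register with flag $1$, using $\sigma=0^\ell$ if there is none.
3. It outputs $S(\sigma)$ and the gate values of the test on $(t+1\bmod2^H,\,S(\sigma))$.

We take $\mathcal C$ to consist of $G\ge1$ NAND gates in topological order, with every output a gate.

**Gates:** Gate $g$, with inputs $a$ and $b$, has a variable $c_g$ of weight $P^{G-g+5}$. It contributes $P^{G-g+4}c_g(\frac12-ab)$ to $\Phi$.

**Chains:** For each $k$ there is a chain of stages $j=1,\dots,G+k$, with scales $P^{3j}$. The input of the first stage is the output of $\mathcal C$. The input of each later stage is the word of its predecessor. The last stage is register $k$. Every stage of the chain has target

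$$t_k=2^k+\sum_{k'>k}2^{k'}o_{k'}.$$

That is, its high bits are the flags $o_{k'}$, bit $k$ is $1$, and its low bits are $0$.

We check Property B.2 for a stage of scale $\omega$. If it is not a register, it is read only by the input term of a stage of scale $\omega P^3$. Register $k$ is read by gates, whose coefficients are $O^*(P^{G+3})$, and by stages of chains $k'<k$. Those stages have scale at most $\omega P^{-3}$ and hence coefficients $O^*(\omega P^3)$. Since $\omega\ge P^G$ for a register, the property holds.

The terms reading $c_g$ have total coefficient $O^*(P^{G-g+3})$, so the gate weights are valid too. The polynomial $\rho$ has degree at most 12, so $\Phi$ has degree at most 25. All coefficients have polynomial bit length.

*Proof of Theorem 3.2.* Consider any solution for this $\Phi$. Apply Lemma B.3 to the chains in the order $k=H-1,\dots,0$. This shows that all targets, flags and words are Boolean.

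Once the inputs of a gate are Boolean, its own term dominates the other forces on it. By induction on $g$, the gates evaluate $\mathcal C$ correctly.

Let $t$ and $\sigma$ be the values computed by $\mathcal C$. If $t>0$, the lowest register with flag $1$ has target $t$, so $V(\sigma)\ge t$. This also holds when $t=0$. If $V(S(\sigma))\le V(\sigma)$, we have solved LOCALOPT.

Otherwise $t+1\le V(S(\sigma))\le2^H-1$, so some register has flag $0$. The lowest such register $k$ has $t_k=t+1$, and $\mathcal C$ outputs a certificate for this target. Consider the first stage of chain $k$ whose flag is $0$. Its input is a certificate for $t_k$, supplied either by $\mathcal C$ or by a preceding stage with flag $1$. Lemmas B.4 and A.1 now solve POLYMATRIX.

This proves CLS-hardness. For membership, it suffices to find a KKT point of $\Phi$ to accuracy $\alpha\min_iw_i$. Finding KKT points of explicit polynomials on a cube, with accuracy given in binary, is in CLS (Daskalakis and Papadimitriou, 2011; Fearnley et al., 2022). ∎

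## C Reduction to Weighted Potential Games

*Proof of Theorem 3.3.* Replace each $x_i$ by variables $x_{i1},\dots,x_{iM}$ with mean $\bar x_i$, where $M$ is a power of two. In every monomial, replace $x_i^e$ by $U_{ie}$, the average of the products of $e$ distinct copies. Call the resulting multilinear polynomial $\tilde\Phi$.

Comparing sampling with and without replacement gives, for $1\le e\le25$,

$$U_{ie}=\bar x_i^e+O(1/M),\qquad M\partial_{il}U_{ie}=e\,\bar x_i^{e-1}+O(1/M).$$

Hence $M\partial_{il}\tilde\Phi=\partial_i\Phi(\bar x)+O(w_i/M)$.

The monomials containing $x_{il}$ have total absolute coefficient at most $25w_i/M$. Give $x_{il}$ weight $32w_i/M$, and ask for accuracy $\alpha/64$.

At a solution, $\bar x_i<1$ implies that some $x_{il}<1$. For $M$ a large constant multiple of $1/\alpha$, this gives

$$\partial_i\Phi(\bar x)\le\alpha w_i/2+O(w_i/M)\le\alpha w_i.$$

The case $\bar x_i>0$ is symmetric, so $\bar x$ solves the original instance. The reduction is polynomial because the degree is constant. ∎

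## D Simulating a Game with Belief Propagation

### D.1 The Factor Graph

Start from a multilinear instance of Problem 3.1. Rescale it so that $w_i=2^{-k_i}$ with $1\le k_i\le k_{\max}$. Write $x_i(1)=x_i$ and $x_i(0)=1-x_i$.

Up to a constant, a negative monomial is a positive multiple of the sum of the indicators of the other assignments to its variables. We may therefore write

$$\Phi(x)=\text{const}+\sum_{t=1}^Tc_t\prod_{i\in I_t}x_i(\sigma_{ti}),$$

where $1\le|I_t|\le25$ and $0<c_t\le w_i$ for $i\in I_t$.

Choose a large integer $1/\eta=\mathrm{poly}(T,1/\alpha)$, and put $\epsilon=\eta^2/k_{\max}$. Then choose a polynomially large $L$ as required below. The factor graph has the following parts.

- **Variables.** Player $i$ has a chain $R_0,\dots,R_{k_i}$. The variable $R_0$ has states $\{0,1\}$ and the others have states $\{\bot,0,1\}$. Put $X_i=R_{k_i}$.
- **Halving factors.** For $l<k_i$ and $c\in\{0,1\}$, factor $(l,c)$ compares $A=\mathbf 1[R_l=c]$ with $B=\mathbf 1[R_{l+1}\ne\bot]$. It equals $1$ if $A=B$, and $e^{-L}$ otherwise.
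- **Payoff factors.** For each $t$ there are $\eta^{-2}$ copies of
$$1+\lambda_t\prod_{i\in I_t}\mathbf 1[X_i=\sigma_{ti}],\qquad\lambda_t=\frac{\eta c_t}{\prod_{i\in I_t}w_i}.$$

Given factor-to-variable messages $m_{a\to v}$, define the beliefs, cavity distributions and factor tables by

$$b_v\propto\prod_am_{a\to v},\qquad\pi_{v\to a}\propto b_v/m_{a\to v},\qquad\mu_a\propto\psi_a\prod_v\pi_{v\to a}.$$

The update $m^+_{a\to v}$ sums $\psi_a\prod_{u\ne v}\pi_{u\to a}$ over the other variables. We again require $d(m,m^+)\le\epsilon$ for every message. At such an $\epsilon$-fixed point, the marginal of $\mu_a$ on $v$ agrees with $b_v$ entrywise to within a factor $e^{\pm\epsilon}$.

### D.2 Analysis of its Fixed Points

**Lemma D.1 (The chains fix the scales).** *For a sufficiently large polynomial $L$, every $\epsilon$-fixed point satisfies*

$$\Big|\log\frac{b(X_i\ne\bot)}{w_i}\Big|\le3k_i\epsilon.$$

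*Proof.* Let $p_l=b(R_l\ne\bot)$, so $p_0=1$. We prove by induction that $p_{l+1}\in\frac12p_le^{\pm3\epsilon}$. The inductive hypothesis gives $2^{-k_{\max}-1}\le p_l\le3/4$ when $l\ge1$.

Let $\nu_c$ and $\nu'_c$ be the cavity log-odds of $A$ and $B$ at factor $(l,c)$. Its table is proportional to $\exp(\nu_cA+\nu'_cB-L\mathbf 1[A\ne B])$. Thus

$$\begin{aligned}\mu(A=1,B=0)&\le e^{-L+\min(\nu_c,-\nu'_c)},\\\mu(A=0,B=1)&\le e^{-L+\min(-\nu_c,\nu'_c)}.\end{aligned}\tag{4}$$

Its exact updates favor $B=1$ by the log-ratio $h(\nu_c)$ and $A=1$ by $h(\nu'_c)$, where

$$h(y)=\log\frac{e^{-L}+e^y}{1+e^{y-L}}.$$

The function $h$ is odd, increasing and 1-Lipschitz. It satisfies $|h|\le L$ and $h(2L/3)\ge2L/3-1$.

Let $g$ be the log-odds of $R_{l+1}\ne\bot$ under the product of its messages other than those from $(l,0)$ and $(l,1)$. We have $|g|\le L+O(1)$. Indeed, if $l+1<k_i$, each of the states $0,1$ is distinguished from $\bot$ by only one further factor. If $l+1=k_i$, it suffices that $L$ exceed the sum of $1+\log(1+\lambda_t)$ over all payoff factors. By definition,

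$$\begin{aligned}\mathrm{logit}(p_{l+1})&=g+h(\nu_0)+h(\nu_1)+O(\epsilon),\\\nu'_c&=g+h(\nu_{1-c})+O(\epsilon).\end{aligned}\tag{5}$$

**Case i: $l=0$.** The variable $R_0$ is binary and has only two factors, so $\nu_{1-c}=-h(\nu'_c)+O(\epsilon)$. Therefore

$$\nu'_c+h(h(\nu'_c))=g+O(\epsilon).$$

If $|\nu'_c|>2L/3$, the left side has magnitude at least $4L/3-2$, which is impossible. So $|\nu'_c|\le2L/3$ for both $c$.

**Case ii: $l\ge1$.** We first show that $\nu_0=\nu_1+O(1)$. Let $\pi$ be the cavity distribution of $R_l$ at factor $(l,c)$. Then

$$\nu_c=\log\frac{\pi(c)}{\pi(\bot)}-\log\Big(1+\frac{\pi(1-c)}{\pi(\bot)}\Big).$$

The two factors at level $l-1$ treat $0$ and $1$ alike, and factor $(l,1-c)$ treats $c$ and $\bot$ alike. So the first term is independent of $c$ up to $O(\epsilon)$. The ratio in the second term is within $e^{\pm\epsilon}$ of $b(1-c)/b(\bot)\le3$. This proves the claim.

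If some $\nu_c>2L/3$, then (5) gives $\mathrm{logit}(p_{l+1})\ge L/3-O(1)$. But (4) gives $p_{l+1}\le e^{2\epsilon}p_l+2e^{-L}<0.95$, a contradiction.

If some $\nu_c<-2L/3$, then (5) gives $p_{l+1}\le e^{-L/3+O(1)}$. Both $\nu_0$ and $\nu_1$ are negative, so (4) gives $p_l\le2e^{2\epsilon}p_{l+1}+4e^{-L}$. This contradicts $p_l\ge2^{-k_{\max}-1}$. So $|\nu_c|\le2L/3$ for both $c$.

In either case, (4) shows that $|\mu(A=1)-\mu(B=1)|\le e^{-L/3}$ at both factors. Summing over $c$ gives

$$2p_{l+1}\in e^{\pm\epsilon}\big(e^{\pm\epsilon}p_l\pm2e^{-L/3}\big).$$

Taking $e^{-L/3}\le\epsilon2^{-k_{\max}}/100$ completes the induction. ∎

**Lemma D.2 (The beliefs solve the game).** *Every $\epsilon$-fixed point of the factor graph yields a solution of Problem 3.1 in polynomial time.*

*Proof.* Let $x_i=b(X_i=1)/b(X_i\ne\bot)$. Lemma D.1 gives $b(X_i=c)=w_ix_i(c)(1+O(\eta))$.

Fix a payoff factor for term $t$, with cavity distributions $\pi_j$. Its exact update to $X_i$ equals

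$$1+\lambda_t\prod_{j\in I_t\setminus i}\pi_j(\sigma_{tj})\tag{6}$$

at state $\sigma_{ti}$, and equals $1$ at the other states. Because the update favors $\sigma_{ti}$, we have

$$\pi_i(\sigma_{ti})\le e^\epsilon b(X_i=\sigma_{ti})\le2w_i.$$

Substituting these bounds into (6) shows that it is at most $1+2^{24}\eta c_t/w_i=1+O(\eta)$. Each message from this factor is therefore within distance $O(\eta)$ of a constant vector. It follows that $\pi_j(\sigma_{tj})=w_jx_j(\sigma_{tj})(1+O(\eta))$. Substituting again, the actual message $m$ to $X_i$ satisfies

$$\log\frac{m(\sigma_{ti})}{m(1-\sigma_{ti})}=\eta\frac{c_t}{w_i}\prod_{j\in I_t\setminus i}x_j(\sigma_{tj})+O(\eta^2).$$

The halving factors contribute $O(\epsilon)$ to $\mathrm{logit}(x_i)$. Summing over all payoff factors, with their $\eta^{-2}$ copies, gives

$$\partial_i\Phi(x)/w_i=\eta\,\mathrm{logit}(x_i)+O(T\eta).$$

Obtain $\hat x$ by moving each coordinate within $\eta$ of an endpoint to that endpoint. This changes each $\partial_i\Phi/w_i$ by $O(T\eta)$. If $\hat x_i<1$, then $\mathrm{logit}(x_i)\le\log(1/\eta)$, so

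$$\partial_i\Phi(\hat x)/w_i\le\eta\log(1/\eta)+O(T\eta)\le\alpha.$$

The case $\hat x_i>0$ is symmetric. ∎

### D.3 Conversion to a Pairwise Model of Degree Three

*Proof of Theorem 4.1 (hardness).* Replace each factor by a binary node $Y$ joined to its variables. Let $\tau>0$ be a small rational.

- For a halving factor, use the edge potentials $\tau^{\mathbf 1[Y\ne A]}$ and $\tau^{\mathbf 1[Y\ne B]}$. Summing out $Y$ gives the required factor up to scale, with $e^{-L}=2\tau/(1+\tau^2)$.
- For a payoff factor, give $Y$ the node potential $(1,\lambda_t)$. Its edge to $X_i$ has value $\tau$ if $Y=1$ and $X_i\ne\sigma_{ti}$, and value $1$ otherwise. Summing out $Y$ gives the required factor multiplied entrywise by numbers in $[1,1+\lambda_t\tau]$.

A value of $\tau$ with polynomially many bits makes $L$ large enough and ensures $\lambda_t\tau\le\epsilon/2$.

Consider an $\epsilon'$-fixed point of this pairwise model. A factor update is the composition of at most 24 updates into $Y$ and one update out of $Y$. By the properties of $d$, the messages leaving the nodes $Y$ form a $(25\epsilon'+\epsilon/2)$-fixed point of the factor graph. We take $\epsilon'=\epsilon/50$.

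Next we reduce the degree. Let $n'$ be the current number of nodes, and let $\kappa$ bound the ratio between entries of any potential. Replace each node by a path of copies, one per incident edge, with its node potential on the first copy. Path edges have value $1$ on the diagonal and $\tau'$ elsewhere, where

$$\epsilon''=\frac{\epsilon'}{2n'},\qquad\tau'=\frac{\epsilon''}{10(3\kappa)^{n'}}.$$

At an $\epsilon''$-fixed point, each message on an original edge has entry ratio at most $3\kappa$. A product of such messages entering one path, together with its node potential, has ratio at most $(3\kappa)^{n'}$. A path edge moves any vector within distance $1$ of such a product by at most $\epsilon''$.

By induction from either end of the path, the message that has passed $l$ copies is within $2l\epsilon''$ of the product of the original-edge messages and node potential at those copies. The messages on the original edges therefore form an $\epsilon'$-fixed point of the previous model.

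Finally, clear denominators in each potential. Add isolated nodes until $1/n\le\epsilon''$ and every entry is at most $2^n$. The size remains polynomial, and Lemma D.2 and Thm. 3.3 complete the proof. ∎

## E Membership in CLS

Let $q$ bound the number of states and $\Delta\ge1$ the degree. Let $\kappa\ge2$ bound the ratio between entries of any potential.

We write the Bethe free energy in terms of node beliefs, following Welling and Teh (2001). We control the entropy by keeping the iterates in a contraction of the domain, as Shin (2014) does for gradient steps and Krishnan et al. (2015) do for Frank-Wolfe steps.

For positive node beliefs $b$, define

$$\mathcal F(b)=\sum_i\Big\langle b_i,\log\frac{b_i}{\psi_i}\Big\rangle+\sum_{ij}\varphi_{ij}(b),\qquad\varphi_{ij}(b)=\min_\mu\Big\langle\mu,\log\frac{\mu}{\psi_{ij}\,b_i\otimes b_j}\Big\rangle,$$

where $\mu$ ranges over tables with marginals $b_i$ and $b_j$. The minimizer is a matrix scaling of $\psi_{ij}$. It defines messages $m(b)$, unique up to scale, with

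$$m_{j\to i}(x_i)=\sum_{x_j}\frac{\psi_{ij}(x_i,x_j)}{m_{i\to j}(x_j)}\,b_j(x_j).\tag{7}$$

By the envelope theorem, $\nabla_{b_i}\varphi_{ij}=-\log m_{j\to i}$ up to an additive constant.

Let $s_i(b)$ be the distribution proportional to $\psi_i\prod_jm_{j\to i}(b)$. By (7), if $d(b_i,s_i(b))\le\epsilon$ for every $i$, then $m(b)$ is an $\epsilon$-fixed point.

**Lemma E.1 (Descent step).** *For $\theta=1/(2\Delta\kappa^3)$ and $s=s(b)$,*

$$\mathcal F(b+\theta(s-b))\le\mathcal F(b)-\frac\theta4\sum_i\|s_i-b_i\|_1^2.$$

*Proof.* Each message has entry ratio at most $\kappa$, so the fraction in (7) varies by a factor of at most $\kappa^2$. Replacing $b_j$ by $b'_j$ moves the right side by at most $\kappa^2\|b_j-b'_j\|_1$ in the distance $d$.

By Birkhoff (1957), a positive matrix with entry ratio at most $\kappa$ contracts $d$ by the factor $(\kappa-1)/(\kappa+1)$. Applying these two facts in both directions of the edge gives

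$$d\big(m_{j\to i}(b),m_{j\to i}(b')\big)\le\kappa^3\max\big(\|b_i-b'_i\|_1,\|b_j-b'_j\|_1\big).\tag{8}$$

Put $a_i=\|s_i-b_i\|_1$. Integrating (8) along the step shows that linearizing all the $\varphi_{ij}$ at $b$ incurs error at most $\frac12\theta^2\Delta\kappa^3\sum_ia_i^2$.

The linearized objective is $\sum_i\mathrm{KL}(\cdot\,\|\,s_i)$ plus a constant. By convexity and Pinsker's inequality, it decreases by at least $\frac\theta2\sum_ia_i^2$. Subtracting the error proves the lemma. ∎

*Proof of Theorem 4.1 (membership).* Every entry of $s_i(b)$ is at least $\delta=1/(q\kappa^{\Delta+1})$. The step in Lemma E.1 therefore preserves the set of beliefs with all entries at least $\delta$.

On this set, $d(b_i,s_i)>\epsilon/2$ implies $\|b_i-s_i\|_1\ge\epsilon\delta/4$. In that case the step decreases $\mathcal F$ by at least $\theta\epsilon^2\delta^2/64$, which is $2^{-\mathrm{poly}}$ in the input length.

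The function $\mathcal F$ has polynomial range and Lipschitz constant on this set. Positive matrices can be scaled to given marginals, to polynomially many bits, in polynomial time (Nemirovski and Rothblum, 1999). By (8), this lets us evaluate $m(b)$, $s(b)$ and $\mathcal F(b)$ to polynomially many bits as well.

Rounding the step and the values of $-\mathcal F$ to a sufficiently fine grid thus defines an instance of LOCALOPT. Each of its solutions has $d(b_i,s_i(b))\le\epsilon/2$ for all $i$, and a rational approximation of $m(b)$ is an $\epsilon$-fixed point. This proves membership in PLS.

For PPAD, normalize each message to have first entry $1$ and take logarithms. BP maps the box $[-\lceil\log\kappa\rceil,\lceil\log\kappa\rceil]$, in each remaining coordinate, into itself. The map has a polynomial Lipschitz constant and can be evaluated to any number of bits in polynomial time. Finding a point that such a map moves by at most $\epsilon/2$ in $\ell_\infty$ is in PPAD (Etessami and Yannakakis, 2010). Hence the problem lies in PPAD ∩ PLS = CLS. ∎
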